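# An Unaligned Source Graph Can Break the Low-Degree Barrier in Lipschitz Graphon Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning for graphons uses a large source graph to estimate the edge probabilities of a target graph on $n$ nodes, with no node correspondence. For dense Lipschitz graphons there is little statistical room for improvement, since exhaustive search on the target alone has mean squared error $O(\log n/n)$. We show that a source graph can nevertheless have great computational value. For every polylogarithmic $D$, we construct a family of Lipschitz graphons, depending on $n$, over which every target-only polynomial estimator of degree $D$ has worst-case error $\Omega(n^{-2/3})$. On the same family, a source graph with only $n\,\mathrm{polylog}(n)$ nodes lets an algorithm with linear running time reach error $O(\log n/n)$. The algorithm has a risk bound for all Lipschitz graphons whose degree function is invertible on a known window. Any such graphon bounded away from 0 and 1 is within $O(\sqrt{\log n/n})$ of one on which the algorithm attains $O(\log n/n)$. The gain cannot be uniform: for one explicit Lipschitz graphon, polynomials of degree $n^{1/60}$ have error $\Omega(n^{-2/3})$ even when the graphon is known. The lower bounds are unconditional, but concern polynomial estimators rather than all efficient algorithms.

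## 1 Introduction

Link prediction and graph augmentation both rely on estimates of edge probabilities, and these estimates are poor when the graph is small. A natural remedy is to borrow from a larger, related graph. This paper asks what can be borrowed when the two graphs have no nodes in common.

**Graphon.** In the graphon model, each node has a hidden position $u_i\in[0,1]$, and nodes $i,j$ are joined with probability $f(u_i,u_j)$. For Lipschitz $f$, least squares over all block partitions has mean squared error (MSE) $O(\log n/n)$, but takes exponential time [2]. The best general guarantee known in polynomial time is $O(n^{-2/3})$, for universal singular value thresholding (USVT) [3, 4]. Luo and Gao [6] gave evidence that a gap is unavoidable. For Lipschitz graphons, their lower bound for low-degree polynomials has order $n^{-3/4}$, up to powers of the degree.

**Motivating example.** Suppose that half of the nodes can be located from their degrees. Call them anchors. Each remaining node has a faint signature in its connections to the anchors. With a list of the possible signatures, one can identify each node's signature by a simple correlation test. Building that list from the target is a clustering problem at very low signal strength. In a somewhat larger graph the signatures are visible directly, so the source can supply the list.

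**Transfer learning.** Jalan et al. [7] study network transfer when the target nodes are a known subset of the source nodes. The GTrans method [1] removes this requirement by aligning the graphs with a Gromov–Wasserstein (GW) coupling. It performs well in experiments. Its theory covers the coupling, the GW distance and a population-level projection, but gives no bound on the final error. Related guarantees concern consistency of matching [9], or the global minimizer of a nonconvex semi-relaxed GW objective [8]. In other learning problems, extra data or pretraining is known to ease computation [12, 13].

**Transfer learning for graphon estimation.** The question left by [1] is whether an efficient method with an unaligned source can provably outperform efficient methods without one. We answer it with target-only methods modeled by low-degree polynomials. Our contributions are as follows.

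(1) We give a transfer estimator, PTrans, with linear running time and an end-to-end risk bound for Lipschitz graphons with a degree window (Theorem 4.1). Such graphons, if bounded away from 0 and 1, can be perturbed by $O(\sqrt{\log n/n})$ so that the bound becomes $O(\log n/n)$ (Theorem 4.2).

(2) Our main result is a separation (Theorem 4.3). On a family of Lipschitz graphons, a polylogarithmically larger source improves the error from $n^{-2/3}$, the exact order for target-only estimators allowed by our lower bound and attained by USVT, to $\log n/n$. With unlimited computation, no source could improve the error on this family by more than a factor $O(\log n)$.

(3) We show that no source improves the low-degree rate uniformly over the Lipschitz class (Theorem 4.4). This bound matches USVT up to a constant and holds when the graphon is known.

## 2 Preliminary

### 2.1 Graphon Estimation

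A graphon is a symmetric measurable function $f:[0,1]^2\to[0,1]$. A graph from $f$ has independent uniform positions $u_i$ and, given these, independent edges $A_{ij}=A_{ji}\sim\mathrm{Ber}(P_{ij})$, where $P_{ij}=f(u_i,u_j)$ for $i\ne j$. The loss is
$$\mathrm{MSE}(\hat P)=n^{-2}\sum_{i\neq j}(\hat P_{ij}-P_{ij})^2 .$$
We call $f$ *$L$-Lipschitz* if $|f(u,v)-f(u',v)|\le L|u-u'|$. For fixed $L$, least squares has expected MSE $O(\log n/n)$ [2] and USVT has expected MSE $O(n^{-2/3})$ [4], uniformly over such $f$. Throughout,
$$r=\sqrt{\log n/n}.$$

### 2.2 Low-Degree Estimators

Call a target node an *anchor* if $u_i<1/2$ and a *core node* otherwise. Let $Z=(\min(u_i,1/2))_{i\le n}$, which records the anchors and their positions.

A *degree-$D$ estimator* is one in which each $\hat P_{ij}$ is a polynomial of degree at most $D$ in the target adjacency matrix, with coefficients that are arbitrary measurable functions of $Z$. Access to $Z$ only strengthens our lower bounds. It also ensures that they do not come from any difficulty that polynomials have in sorting nodes by degree.

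Polynomials of polylogarithmic degree match the best known efficient algorithms in many problems, and their failure is standard evidence of hardness [6, 14, 16]. It is not a proof of hardness for all algorithms. See [17] for a recent account, including counterexamples to general low-degree conjectures.

## 3 Transfer Learning by Degree Profiles

### 3.1 Problem Setup

We observe independent graphs: a source with $N$ nodes from $f_s$, and a target with $n$ nodes from $f_t$. We estimate the target's matrix $P$.

Let $g(u)=\int_0^1 f(u,v)\,dv$ be the degree function. Fix $L\ge1$ and a closed interval $I$ of positive length, the *degree window*. Let $\mathcal F(L,I)$ be the set of $L$-Lipschitz graphons such that $I\subset g([0,1])$ and
$$|u-u'|\le L\,|g(u)-g(u')|\quad\text{whenever } g(u),g(u')\text{ are both within }1/L\text{ of }I. \tag{1}$$
Nothing is assumed about degrees away from the window.

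Let $d$ be an even integer with $\log^5 n\le d\le n^{1/4}$, and partition $I$ into equal intervals $I_1,\dots,I_d$. By (1) and continuity, each $J_a=g^{-1}(I_a)$ is an interval, with
$$|I|/(Ld)\le |J_a|\le L|I|/d .$$
The *profile* of a position $u$ is the vector $\mu_f(u)\in\mathbb R^d$ given by
$$\mu_f(u)_a=\frac1{|J_a|}\int_{J_a}f(u,v)\,dv .$$
On $\mathbb R^d$ we use $\langle y,y'\rangle=d^{-1}\sum_a y_ay'_a$ and its norm $\|\cdot\|$. Two quantities govern transfer:
$$\omega_f(\tau)=\sup\big\{\|f(u,\cdot)-f(u',\cdot)\|_\infty:\ \|\mu_f(u)-\mu_f(u')\|\le\tau\big\},$$
$$\Delta=\sup_u\inf_{u'}\|\mu_{f_t}(u)-\mu_{f_s}(u')\| .$$
The first measures how well a profile determines a node's connections. The second measures domain shift.

### 3.2 Proposed Method

**Overview.** PTrans takes $I$ and $d$ as inputs and follows the three-step pattern of [1]. Degree profiles were used for graph matching in [10], and degree binning for graphon estimation in [11].

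**Initial estimation step.** In a graph with $m$ nodes, set
$$V_a^{(i)}=\Big\{j\ne i:\ \tfrac1{m-2}\textstyle\sum_{l\ne i,j}A_{jl}\in I_a\Big\}.$$
The empirical profile of node $i$ has $a$-th coordinate equal to the average of $A_{ij}$ over $j\in V_a^{(i)}$, or $0$ if this set is empty. Compute the empirical profiles $\hat\mu_i$ of all target nodes, and the empirical profiles $\nu_1,\dots,\nu_Q$ of the first $Q=\lceil\sqrt{n\log n}\rceil$ source nodes.

**Transferring step.** Assign each target node $i$ to a source node $\hat z(i)\in\arg\min_q\|\hat\mu_i-\nu_q\|$. This can be viewed as one linearized, semi-relaxed GW step, with neighbors coupled through their degree bins.

**Debiasing step.** Let $\hat P_{ij}$ be the average of the target entries $A_{i'j'}$ over all $i'\ne j'$ with $\hat z(i')=\hat z(i)$ and $\hat z(j')=\hat z(j)$. Thus the source supplies the partition and the target supplies the values.

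For $N\ge n$ the procedure takes $O(N^2)$ operations, which is linear in the size of the input.

## 4 Theoretical Properties

We begin with the risk bound.

**Theorem 4.1.** *There are constants $C_0,C$, depending only on $(L,I)$, such that the following holds for large $n$. If $f_s,f_t\in\mathcal F(L,I)$ and $N\ge nd$, then PTrans satisfies*
$$\mathbb E\,\mathrm{MSE}\le C\,\frac{\log n}{n}+4\,\omega_{f_t}(6\Delta+C_0r)^2 .$$

The next result shows that the second term can be made small by a perturbation at the level of the statistical noise.

**Theorem 4.2.** *Fix $L$, $I$ and $\Lambda\ge1$. Let $\eta=\Lambda r$ and let $n$ be large. For each $f_0\in\mathcal F(L,I)$ with values in $[1/L,1-1/L]$, there are graphons $f_M\in\mathcal F(L+1,I)$, indexed by sign matrices $M$, with the following properties. Each $f_M-f_0$ is $1$-Lipschitz and bounded by $6\eta$ in absolute value. All but a fraction $e^{-d/32}$ of the matrices $M$ satisfy*
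$$\omega_{f_M}\big(\eta/(13L^2)\big)\le128(L+1)\,\eta. \tag{2}$$

For a large constant $\Lambda$, PTrans therefore has risk $O(\log n/n)$ whenever $f_s=f_t=f_M$ satisfies (2) and $N\ge nd$. Our main theorem shows that such a perturbation can be useless to low-degree estimators that lack a source. Put $I_*=[33/64,35/64]$.

**Theorem 4.3.** *There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $D\ge1$, and let $d$ be even with*
$$D^{44}\log^5n\le d\le n^{1/4}.$$
*Then there is a finite family $\mathcal G\subset\mathcal F(101,I_*)$ of $2$-Lipschitz graphons such that:*

*(i) If $f_t\in\mathcal G$, $f_s=f_t$ and $N\ge nd$, then PTrans has $\mathbb E\,\mathrm{MSE}\le C\log n/n$. The same holds for any $f_s\in\mathcal F(101,I_*)$ with $\Delta\le r$.*

*(ii) Every degree-$D$ estimator has $\max_{f_t\in\mathcal G}\mathbb E\,\mathrm{MSE}\ge c\,n^{-2/3}$.*

*(iii) For each $f_t\in\mathcal G$, some estimator of degree at most $C\log n$, whose coefficients depend on $f_t$, has $\mathbb E\,\mathrm{MSE}\le C\log n/n$.*

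*(iv) For each $f_t\in\mathcal G$, every estimator has $\mathbb E\,\mathrm{MSE}\ge c/n$, even if it is given $f_t$ and any independent source.*

For polylogarithmic $D$, the source needs only $n\,\mathrm{polylog}(n)$ nodes. Part (iii) shows that, once $D\ge C\log n$, the obstacle in (ii) is ignorance of the graphon and not a lack of expressive power. Part (iv), together with the least-squares bound, shows that the polynomial gain is entirely computational.

Finally, we show that the gain cannot extend to all Lipschitz graphons.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that, for large $n$, the $1$-Lipschitz target graphon $f_*$ defined in (5) has the following property. Every estimator of degree at most $n^{1/60}$ has $\mathbb E\,\mathrm{MSE}\ge c\,n^{-2/3}$. This holds even if its coefficients depend arbitrarily on $f_*$ and on source data independent of the target.*

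**Remark 4.5.** A small GW distance is neither sufficient nor necessary for the gain. It is not sufficient by Theorem 4.4, where one may take $f_s=f_t$. To see that it is not necessary, take $f_t\in\mathcal G$ and
$$f_s(u,v)=f_t(u,v)+\tfrac14\sin(4\pi u)\sin(4\pi v)\,\mathbf 1\{u,v\ge1/2\}.$$
Degrees and profiles are unchanged, so $\Delta=0$. Yet the $L^2$ norms of $f_s$ and $f_t$ differ by a constant, so their GW distance is bounded below.

**Remark 4.6.** The lower bounds use the cumulant method of Schramm and Wein [14]. The use of total cumulance, and the idea that a mixture with many weak components resists low-degree clustering, come from Even, Giraud and Verzelen [16]. Hadamard-type and sign-doubled block matrices appear in statistical lower bounds for graphons [19, 20]. The main new step is a joint bound for a known block structure and an unknown mixture that share the same latent positions, with no loss in $D$ in the final rate.

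## 5 Conclusion and Future Work

An unaligned source graph can remove the whole gap between the spectral and least-squares rates on a family of Lipschitz graphons, while offering at most a logarithmic statistical gain. For low-degree estimators, it cannot do so on every Lipschitz graphon.

The results have limits. They are asymptotic, concern dense graphs, and use hard families that depend on $n$. The exponent 44 is not optimized. PTrans needs a known degree window, and we make no claim about the risk of GTrans itself. Natural next problems are the sparse case and a version of Theorem 4.3(ii) for all polynomial-time algorithms under a standard hardness assumption.

# Appendix

## A Proof of Theorem 4.1

In this section, constants depend only on $(L,I)$.

**Lemma A.1.** *Consider a graph with $m\ge n$ nodes from $f\in\mathcal F(L,I)$. With probability at least $1-1/m$, for all $i$ and $a$, the set $V=V_a^{(i)}$ satisfies*
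$$|V|\ge \frac{cm}{d},\qquad\Big|\frac1{|V|}\sum_{j\in V}P_{ij}-\mu_f(u_i)_a\Big|\le C\sqrt{\frac{\log m}{m}}.$$

*Proof.* Put $\delta=2\sqrt{\log m/m}$, so that $d\delta=o(1)$. Let $U=\{j\ne i:u_j\in J_a\}$. By the Hoeffding and Chernoff bounds, the following hold simultaneously for all indices with probability at least $1-1/(2m)$:

- Every normalized degree used to define $V_a^{(i)}$ is within $\delta$ of $g(u_j)$.
- $|U|\ge 2cm/d$.
- At most $Cm\delta$ nodes have $g(u_j)$ within $\delta$ of an endpoint of $I_a$. Here we use that, by (1), such positions have measure at most $4L\delta$.

It follows that $|U\triangle V|\le Cm\delta$ and $|V|\ge cm/d$.

By (1), the positions of nodes in $U\cup V$ lie within $C/d$ of each other. So $P_{ij}$ varies by at most $C/d$ over $j\in U\cup V$. Its averages over $U$ and $V$ therefore differ by at most $(C/d)\,|U\triangle V|/|U|\le C\delta$.

Given $u_i$ and $U$, the values $P_{ij}$ for $j\in U$ are independent, with mean $\mu_f(u_i)_a$ and range at most $C/d$. By Hoeffding's inequality, their average is within $(C/d)\sqrt{d\log m/m}\le C\delta$ of this mean, for all $i,a$, outside an event of probability $1/(2m)$. ∎

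All events below fail with total probability $O(1/n)$. This is enough, because the loss of PTrans is at most one.

**Source profiles.** The sets $V_a^{(i)}$ do not depend on the edges at $i$. Conditioning on the positions and all other edges, Hoeffding's inequality and Lemma A.1 give
$$\|\nu_q-\mu_{f_s}(u_{s,q})\|\le C\sqrt{d\log N/N}\le Cr\qquad(q\le Q),$$
where $u_{s,q}$ is the position of source node $q$. These $Q$ positions form a $4r$-net of $[0,1]$, since a fixed interval of length $2r$ is missed with probability at most $n^{-2}$. The map $\mu_{f_s}$ is $L$-Lipschitz. Hence each target node $i$ has an index $q(i)$ with
$$\|\mu_{f_t}(u_i)-\nu_{q(i)}\|\le\Delta+Cr. \tag{3}$$

**Alignment.** By Lemma A.1, $\hat\mu_i=\mu_{f_t}(u_i)+\beta_i+\xi_i$, where $\|\beta_i\|\le Cr$ and $\xi_i(a)$ is the average of $A_{ij}-P_{ij}$ over $V_a^{(i)}$.

Condition on the source, the positions, and the target edges not at $i$. For a fixed $\theta\in\mathbb R^d$, the quantity $\langle\xi_i,\theta\rangle$ is a weighted sum of independent centered Bernoulli variables. Its squared weights sum to
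$$\sum_a\frac{\theta_a^2}{d^2|V_a^{(i)}|}\le\frac{\|\theta\|^2}{cn}.$$
A union bound gives $|\langle\xi_i,\nu_q-\nu_{q'}\rangle|\le Cr\|\nu_q-\nu_{q'}\|$ for all $i,q,q'$.

Put $\theta=\nu_{\hat z(i)}-\nu_{q(i)}$. The definition of $\hat z(i)$ and (3) yield
$$\|\theta\|^2\le2\langle\hat\mu_i-\nu_{q(i)},\theta\rangle\le2(\Delta+Cr)\|\theta\|.$$
Thus $\|\mu_{f_t}(u_i)-\nu_{\hat z(i)}\|\le3\Delta+Cr$. Two nodes with the same label have profiles within $6\Delta+C_0r$ of each other. So $P$ varies by at most $2\omega_{f_t}(6\Delta+C_0r)$ on each block.

**Averaging.** For $z\in[Q]^n$, let $\Pi_z$ be the orthogonal projection onto off-diagonal arrays that are constant on the blocks of $z$. Then
$$\|\hat P-P\|_F^2=\|\Pi_{\hat z}P-P\|_F^2+\|\Pi_{\hat z}(A-P)\|_F^2 .$$
The first term is at most $4n^2\omega_{f_t}(6\Delta+C_0r)^2$.

For an array $\Theta$ of unit Frobenius norm, Hoeffding's inequality gives $\mathbb P\big(\sum\Theta_{ij}(A_{ij}-P_{ij})>t\big)\le e^{-t^2}$. Each of the $Q^n$ subspaces has dimension at most $Q^2$, so its unit sphere has a $\frac12$-net of size at most $5^{Q^2}$. By a union bound, the second term is at most $C(Q^2+n\log Q)\le Cn\log n$. ∎

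## B Proof of Theorem 4.2

**Construction.** Choose a power of two $K$ such that $w=1/(2K)\in[16\eta,32\eta)$. On $[1/2,1]$ use the coordinate $t=(u-1/2)/w\in[0,K]$.

For $x=0,\dots,K-3$, let $\chi_x=\sin(2\pi(t-x)/3)$ on $[x,x+3]$, and zero elsewhere. Let $\chi_{K-2}$ vanish for $t\le K-2$ and linearly interpolate the values $0,-\frac12,1$ at $t=K-2,K-1,K$. Add the mirror images of all these functions on $[0,1/2]$. The resulting *wavelets* have the following properties.

- Each has integral zero, is bounded by $1$, and is supported in an interval of length at most $3w$ within one half of $[0,1]$.
- At most three are nonzero at any point, so every signed sum of them is $(7/w)$-Lipschitz.
- If $|u-1/2|\ge w$, then some wavelet has $|\chi_x(u)|\ge1/2$.

Let $\beta_J$ be the tent function of height one on an interval $J$, and put $\ell=\min_a|J_a|$. For $a\le d/2$, define
$$\Psi_a=\frac{\ell}{|J_{2a-1}|}\beta_{J_{2a-1}}-\frac{\ell}{|J_{2a}|}\beta_{J_{2a}} .$$
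These functions have integral zero, are bounded by $1$, and are $O(d)$-Lipschitz. At most one of them is nonzero at any point.

For a sign matrix $M=(M_{ax})$, put $m_a=\sum_xM_{ax}\chi_x$ and
$$f_M(u,v)=f_0(u,v)+\eta\sum_a\big[m_a(u)\Psi_a(v)+m_a(v)\Psi_a(u)\big]. \tag{4}$$
The perturbation is bounded by $6\eta$, and its Lipschitz constant is at most $7/16+O(\eta d)\le1$. Its marginals vanish, so $g$ and the intervals $J_a$ are unchanged. Hence $f_M\in\mathcal F(L+1,I)$.

**Separation of profiles.** Only wavelets that straddle an endpoint of an interval contribute to the integral of $m_a$ over it. That integral is therefore $O(w)$, and
$$\mu_{f_M}(u)_{2a-1}=y_a(u)+O(\eta wd),\qquad y_a(u):=\mu_{f_0}(u)_{2a-1}+\eta c_am_a(u).$$
Here $c_a=\ell/(2|J_{2a-1}|)\ge1/(2L^2)$ and $wd=o(1)$.

Let $M$ be uniformly random, and fix $u,u'$ with $|u-u'|>3w$. One of them, say $u$, is at distance at least $w$ from $1/2$. Choose $x$ with $|\chi_x(u)|\ge1/2$. Then $\chi_x(u')=0$.

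Condition on all columns of $M$ except column $x$. For each $a$, at least one of the two values of $M_{ax}$ makes $|y_a(u)-y_a(u')|\ge\eta/(4L^2)$. By Hoeffding's inequality, this holds for at least $d/8$ indices $a$, except with probability $e^{-d/16}$. In that case
$$\Big(d^{-1}\sum_a(y_a(u)-y_a(u'))^2\Big)^{1/2}\ge\frac{\eta}{12L^2}.$$

Take a union bound over pairs in the grid $\{0,1/n,\dots,1\}$. The failure probability is at most $(n+1)^2e^{-d/16}\le e^{-d/32}$. Each $y_a$ is $O(1)$-Lipschitz, and $1/n=o(\eta)$. So, outside the failure event, $|u-u'|>4w$ implies $\|\mu_{f_M}(u)-\mu_{f_M}(u')\|>\eta/(13L^2)$. Since $f_M$ is $(L+1)$-Lipschitz and $4w\le128\eta$, this proves (2). ∎

## C Proof of Theorem 4.3

### C.1 The family, and part (i)

Let $k$ be the power of two in $[n^{1/3},2n^{1/3})$. Let $H$ be the symmetric Sylvester–Hadamard matrix of order $k/2$, and put
$$B=\begin{pmatrix}H&-H\\-H&H\end{pmatrix},\qquad\text{so that }\|B\|_{\rm op}=\sqrt{2k}.$$
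Divide $[1/2,1]$ into $k$ equal cells. Let $\varphi_y$ be the tent of height one on the middle half of cell $y$. With $h(u)=(1/2-u)_+$ and $\varepsilon=1/(8k)$, define
$$b(u,v)=\sum_{y,y'}B_{yy'}\varphi_y(u)\varphi_{y'}(v),\qquad f_*(u,v)=\tfrac12+h(u)h(v)+\varepsilon\,b(u,v). \tag{5}$$
This graphon is $1$-Lipschitz and has degree function $\frac12+h/8$. Hence $f_*\in\mathcal F(100,I_*)$, and the $J_a$ divide $[1/8,3/8]$ into equal intervals.

Apply (4) with $f_0=f_*$ and a large absolute constant $\Lambda$. Each $f_M$ is $2$-Lipschitz, with values in $[1/4,7/8]$. Let $\mathcal M$ be the set of $M$ that satisfy (2) and
$$\Big|\frac2d\sum_aM_{ax}M_{ax'}\Big|\le\frac1{100}\qquad\text{for all }x\ne x'. \tag{6}$$
For uniform $M$, Theorem 4.2 and Hoeffding's inequality give $\mathbb P(M\notin\mathcal M)\le e^{-cd}$. Set $\mathcal G=\{f_M:M\in\mathcal M\}$.

Part (i) follows from Theorem 4.1 and (2), provided that $\Lambda\ge13\cdot100^2\,(C_0+6)$, where $C_0=C_0(101,I_*)$.

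Call $Z$ *regular* if there are at least $n/3$ core nodes and, for every $a$:

- at most $n/d$ anchors $l$ have $\Psi_a(u_l)\neq0$;
- $\tau_a:=\sum_l\Psi_a(u_l)^2$ is within a factor $1\pm10^{-3}$ of its mean $n/(6d)$.

By Chernoff bounds, $Z$ is regular with probability at least $1-1/n$.

### C.2 Two lemmas

The joint cumulant of $W_1,\dots,W_p$ is
$$\kappa(W_1,\dots,W_p)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{F\in\pi}\mathbb E\prod_{j\in F}W_j, \tag{7}$$
where $\pi$ runs over the partitions of $[p]$. It is multilinear, and it vanishes if the variables split into two nonempty independent groups. Counting ordered partitions whose first block contains $1$ gives
$$\sum_\pi(|\pi|-1)!\le p^{p-1}. \tag{8}$$

The first lemma is a form of the bound in [14]. We prove it by duality, as in [15].

**Lemma C.1.** *Let $X_0$ and $(X_j)$ be finitely many bounded functions of a latent variable, with $|X_j|\le1/2$. Given the latent variable, let $Y_j\in\{\pm1\}$ be independent with means $X_j$. Put $\kappa_\alpha=\kappa(X_0,(X_j)_{j\in\alpha})$. Then every polynomial $p$ of degree at most $D$ satisfies*
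$$\mathbb E(p(Y)-X_0)^2\ge\mathbb EX_0^2-\sum_{|\alpha|\le D}2^{|\alpha|}\kappa_\alpha^2 .$$

*Proof.* Let $\xi_j=(Y_j-X_j)/(1-X_j^2)$ and $U=\sum_{|\beta|\le D}\kappa_\beta\xi^\beta$, where $\xi^\beta=\prod_{j\in\beta}\xi_j$. Conditionally on the latent variable, $\mathbb E\xi_j=0$, $\mathbb E\xi_jY_j=1$ and $\mathbb E\xi_j^2\le2$. Hence $\mathbb EU^2\le\sum_\beta 2^{|\beta|}\kappa_\beta^2$.

For $|\alpha|\le D$, the moment–cumulant recursion gives
$$\mathbb E[UY^\alpha]=\sum_{\beta\subset\alpha}\kappa_\beta\,\mathbb EX^{\alpha\setminus\beta}=\mathbb E[X_0X^\alpha]=\mathbb E[X_0Y^\alpha].$$
Since $Y_j^2=1$, we may take $p$ multilinear. Then
$$\mathbb E(p-X_0)^2=\mathbb Ep^2-2\mathbb E[Up]+\mathbb EX_0^2\ge\mathbb EX_0^2-\mathbb EU^2.\qquad∎$$

The inequality in the second lemma is a special case of [18].

**Lemma C.2.** *Let $\Gamma$ be a connected multigraph with $E\ge1$ edges, where loops are allowed and count twice toward degrees. The sum*
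$$\sum_{y\in[k]^{V(\Gamma)}}\ \prod_{\{i,j\}\in E(\Gamma)}B_{y_iy_j}$$
*vanishes if some degree is odd. In every case, its absolute value is at most $k(2k)^{E/2}$.*

*Proof.* Shifting $y_i$ by $k/2$ modulo $k$ multiplies the summand by $(-1)^{\deg i}$. This proves the first claim.

If all degrees are even, follow an Euler tour. Give each visit to a vertex its own label, and require successive visits to the same vertex to have equal labels. Write each such constraint as $\mathbf 1\{y=y'\}=\mathbb E\,\epsilon_y\epsilon_{y'}$, using a fresh vector $\epsilon$ of independent signs. The sum becomes $\mathbb E\operatorname{tr}(S_1BS_2B\cdots S_EB)$, where the $S_j$ are diagonal sign matrices. Its absolute value is at most $k\|B\|_{\rm op}^E$. ∎

### C.3 Part (ii)

First let $M$ be uniform over all sign matrices. Condition on a regular $Z$, on the columns of $M$ belonging to wavelets in $[0,1/2]$, and on the anchor–anchor edges. The core positions remain independent and uniform on $[1/2,1]$, and the other columns of $M$ remain independent uniform signs.

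Put $Y=2A-1$. For core nodes $i,j$ and an anchor $l$, the remaining observations have means
$$X_{ij}=2\varepsilon\,b(u_i,u_j),\qquad X_{il}=2\eta\,\Psi_{a(l)}(u_l)\,m_{a(l)}(u_i).$$
Here $a(l)$ is the index with $\Psi_{a(l)}(u_l)\ne0$. If there is no such index, then $X_{il}=0$ and every cumulant containing it vanishes.

Fix two core nodes, call them $1$ and $2$, and let $X_0=b(u_1,u_2)$. Then $P_{12}=\frac12+\varepsilon X_0$ and $\mathbb EX_0^2=1/36$. By Lemma C.1,
$$\mathbb E(\hat P_{12}-P_{12})^2\ge\varepsilon^2\Big(\frac1{36}-\mathcal S\Big),\qquad\mathcal S=\sum_{|\alpha|\le D}2^{|\alpha|}\kappa_\alpha^2. \tag{9}$$
We will show that $\mathcal S\le3/k$.

**Step 1: averaging over $M$.** A set $\alpha$ consists of a graph $G$ with $e$ core–core edges, together with $s$ core–anchor edges $(i_1,l_1),\dots,(i_s,l_s)$. Write $\mathbf i=(i_1,\dots,i_s)$.

The law of total cumulance [21] states that $\kappa(W_1,\dots,W_p)=\sum_\sigma\kappa\big(\kappa(W_F\mid u):F\in\sigma\big)$, summed over all partitions $\sigma$. We apply it with $u$ the vector of core positions. The variables $b(u_i,u_j)$ are constant given $u$, so they occur only in singleton blocks. For $F\subset[s]$, the conditional cumulant of $(m_{a(l_j)}(u_{i_j}))_{j\in F}$ is zero unless $a(l_j)$ is constant on $F$. In that case it equals
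$$\gamma_{|F|}\,\zeta_F,\qquad\text{where }\ \zeta_F=\sum_x\prod_{j\in F}\chi_x(u_{i_j})$$
and $\gamma_p$ is the $p$-th cumulant of a uniform sign. We have $\gamma_1=0$ and, by (8), $|\gamma_p|\le p^p$. Also $|\zeta_F|\le3$, and $\zeta_F=0$ unless its positions are pairwise within $3w$.

For a partition $\sigma$ of $[s]$ without singletons, let $\kappa(G,\mathbf i,\sigma)$ be the joint cumulant of
$$X_0,\qquad (b(u_i,u_j))_{ij\in G},\qquad(\zeta_F)_{F\in\sigma}. \tag{10}$$
There are at most $s^s$ partitions of $[s]$. The Cauchy–Schwarz inequality therefore gives
$$\kappa_\alpha^2\le(2\varepsilon)^{2e}(2\eta)^{2s}D^{3s}\sum_\sigma\kappa(G,\mathbf i,\sigma)^2,$$
where the sum is over those $\sigma$ on whose blocks $a(l_j)$ is constant. A given $\sigma$ has at most $s/2$ blocks. By regularity, it is compatible with at most $d^{s/2}(n/d)^s$ tuples $(l_1,\dots,l_s)$. Hence
$$\mathcal S\le\sum_{e+s\le D}(8\varepsilon^2)^e\Big(\frac{8D^3n\eta^2}{\sqrt d}\Big)^s\sum_{G,\mathbf i,\sigma}\kappa(G,\mathbf i,\sigma)^2. \tag{11}$$

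**Step 2: bounding one product of moments.** Fix $(G,\mathbf i,\sigma)$. Let $v$ be the number of nodes involved, other than $1$ and $2$, and put $j=(e-v)_+$. Link two nodes if they occur in a common variable of (10). We may assume that the resulting graph on $v+2$ nodes is connected, since otherwise the cumulant vanishes.

For a partition $\pi$ of the variables (10), let $t_\pi$ be the corresponding product of moments in (7). We claim that
$$n^vt_\pi^2\le\frac2k\Big(\frac{2n}k\Big)^e(432\,nw^2)^s\Big(\frac{k^2}n\Big)^j. \tag{12}$$

Give each block of $\pi$ its own independent copies of the positions it uses, and call these copies *points*. Then $t_\pi$ is the expectation of a single product. Join two points if they occur in a common $\zeta_F$, and call the connected components *clusters*. Let $\rho$ be the number of points minus the number of clusters, so that $\rho\le s$.

The $e+1$ factors of type $b$, including $X_0$, define a multigraph $\Gamma$ on the clusters that they touch. Let it have $V$ vertices and $c_\Gamma$ components. A spanning forest of all links between points has $\rho+V-c_\Gamma$ edges. Its image connects the $v+2$ original nodes. Therefore
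$$v+1-\rho\le V-c_\Gamma\le e+1. \tag{13}$$

Expand each factor $b$ using (5). For each choice of cell labels, the expectation factorizes over clusters. In a cluster with $p$ points, the integrand vanishes unless neighbors along a fixed spanning tree are within $3w$. Given one point, this event has probability at most $(12w)^{p-1}$.

Now consider a cluster that is a vertex of $\Gamma$. For the integrand to be nonzero, one of its points must lie in the support of a prescribed $\varphi_y$, which has probability at most $1/k$. Since $D\le n^{1/176}$, we have $3w(D+1)<1/(8k)$ for large $n$. So all points of the cluster, and the supports of all wavelets that meet them, lie in the interior of cell $y$.

This has two consequences. All cell labels at the cluster must equal $y$. Moreover, the integral over the cluster does not depend on $y$, because the cells are translates of one another by multiples of $w$.

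The sum over labels is thus a product of sums as in Lemma C.2, one for each component of $\Gamma$. It follows that $t_\pi=0$ if $\Gamma$ has a vertex of odd degree, and that in general
$$|t_\pi|\le3^{s/2}(12w)^\rho\,k^{-(V-c_\Gamma)}(2k)^{(e+1)/2}.$$
Using the first inequality in (13) and rearranging,
$$n^vt_\pi^2\le\frac2k\,3^s\,(144\,nw^2)^\rho\Big(\frac{2n}k\Big)^e\Big(\frac{k^2}n\Big)^{e-v+\rho}.$$
By (13) and $\rho\ge0$, we have $e-v+\rho\ge j$. Since $k^2\le n$, $nw^2\ge1$ and $\rho\le s$, this proves (12).

**Step 3: counting.** Put $q=j+s$. Call the nodes $1,2,i_1,\dots,i_s$ *marked*.

Every copy of an unmarked node is a cluster by itself. So if $t_\pi\ne0$, each block of $\pi$ contains an even number of the $G$-edges at that node. Consequently, an unmarked node has $G$-degree either $2$ or at least $4$. Call it *plain* in the first case. The two edges at a plain node lie in the same block of $\pi$.

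We have $\sum(\deg_G-2)=2(e-v-2)$, summed over all $v+2$ nodes. Each of the at most $s+2$ marked nodes contributes at least $-2$. Hence at most $q$ unmarked nodes have degree at least $4$, and at most $j+2s+2$ nodes are not plain.

By connectivity, no cycle of $G$ consists only of plain nodes. So $G$ decomposes into *threads*: paths, possibly closed, with plain interior nodes and non-plain endpoints. The number of threads is $e$ minus the number of plain nodes, which is at most
$$e-(v+2)+(j+2s+2)\le2q .$$

A partition with $t_\pi\ne0$ keeps each thread in one block. It is therefore a partition of at most $\min(3q,D)+1$ objects, namely the threads, the $\zeta_F$ and $X_0$. By (7) and (8),
$$\kappa(G,\mathbf i,\sigma)^2\le(2D)^{6q}\max_\pi t_\pi^2 .$$

Next, fix $(e,s,j)$ and count the contributing triples $(G,\mathbf i,\sigma)$ up to renaming of the nodes other than $1,2$. Name the non-plain nodes from a set of size $2D+2\le(2D)^2$. A triple is then described by:

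- $2q$ slots, each either empty or holding the endpoints and length of a thread, with at most $(2D)^5$ choices per slot;
- the tuple $\mathbf i$, with at most $(2D)^{2s}$ choices;
- the partition $\sigma$, with at most $D^s$ choices.

This gives at most $(2D)^{13q}$ shapes. Each shape has at most $n^v$ realizations.

Combining these bounds with (11) and (12), we obtain
$$\mathcal S\le\frac2k\sum_{e,j,s\ge0}\Big(\frac{16n\varepsilon^2}k\Big)^e\Big(\frac{(2D)^{19}k^2}n\Big)^j\Big(\frac{3456\,(2D)^{22}(n\eta^2)(nw^2)}{\sqrt d}\Big)^s. \tag{14}$$
The first ratio equals $n/(4k^3)\le1/4$. The second is $O(D^{19}n^{-1/3})=o(1)$. The third is $O(D^{22}\log^2n/\sqrt d)=O(\log^{-1/2}n)$. Hence $\mathcal S\le3/k$ for large $n$.

Now sum (9) over all pairs of core nodes and remove the conditioning. Write $R(M)$ for the expected MSE under $f_M$. Since $\varepsilon^2\ge n^{-2/3}/256$, we get
$$\mathbb E_MR(M)\ge c\,n^{-2/3}. \tag{15}$$

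**Step 4: restricting to $\mathcal M$.** Polynomials are unbounded, so we must check that the average in (15) is not carried by the rare matrices outside $\mathcal M$.

All edge probabilities lie in $[1/4,7/8]$. So if $R(M)$ is infinite for one $M$, it is infinite for all $M$, and there is nothing to prove. Otherwise, $R$ is a nonnegative polynomial of degree at most $2D$ in $M$, because the edge probabilities are affine in $M$.

A polynomial $R$ of degree at most $p$ in independent uniform signs satisfies $\|R\|_2\le \exp(p)\|R\|_1$ [5, Theorem 9.22]. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[R\,\mathbf 1\{M\notin\mathcal M\}\big]\le \exp(2D-cd/2)\,\mathbb ER\le\tfrac12\mathbb ER .$$
Thus $\max_{M\in\mathcal M}R(M)\ge\frac12\mathbb ER$, and (15) proves part (ii). ∎

### C.4 Part (iii)

Fix $M\in\mathcal M$. If $Z$ is not regular, output zero, which costs at most $1/n$. Otherwise, put $\tau=\sum_a\tau_a\ge n/16$. For a core node $i$ and $x\in\{0,\dots,K-2\}$, define
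$$W_x(i)=\frac1{\eta\tau}\sum_{\text{anchors }l}\ \sum_aM_{ax}\Psi_a(u_l)\big(A_{il}-\tfrac12\big).$$
Given the positions, this has mean $\sum_{x'}\chi_{x'}(u_i)\sum_a(\tau_a/\tau)M_{ax}M_{ax'}$. By (6) and regularity, the mean is within $1/12$ of $\chi_x(u_i)$. The fluctuation is sub-Gaussian, with variance proxy $1/(4\eta^2\tau)\le4/(\Lambda^2\log n)$. So the event
$$\mathcal E_i=\big\{|W_x(i)-\chi_x(u_i)|\le1/6\text{ for all }x\big\}$$
fails with probability at most $2Kn^{-\Lambda^2/1152}$.

Let $p=\lceil C_1\log n\rceil$ and
$$\psi(t)=\sum_{j\ge p/64}\binom pj\Big(\frac{t^2}4\Big)^j\Big(1-\frac{t^2}4\Big)^{p-j}.$$
On $[-2,2]$ this is a binomial tail probability. For a suitable absolute constant $C_1$, Hoeffding's inequality gives $\psi\le n^{-3}$ for $|t|\le1/6$, and $\psi\ge1-n^{-3}$ for $1/3\le|t|\le2$. For all real $t$, both $|\psi(t)|$ and $|1-\psi(t)|$ are at most $e^{pt^2}$.

Set
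$$q_x(i)=\psi(W_x(i))\,\big(1-\psi(W_{x-1}(i))\big)\big(1-\psi(W_{x-2}(i))\big),$$
omitting factors with negative indices. Define signed measures of total mass one by
$$\lambda_i=\delta_{1/2}+\sum_xq_x(i)\,(\delta_{1/2+xw}-\delta_{1/2})$$
for core nodes, and by $\lambda_i=\delta_{u_i}$ for anchors. The estimator $\hat P_{ij}=\iint f_M\,d\lambda_i\,d\lambda_j$ has degree at most $12p$.

Put $t_i=(u_i-1/2)/w$. On $\mathcal E_i$, we have $0\le\psi(W_x(i))\le n^{-3}$ unless $t_i-3<x<t_i$. There are at most three such indices, and they are consecutive. Over these indices the weights telescope:
$$\sum_x q_x(i)=1-\prod_x\big(1-\psi(W_x(i))\big)+O(n^{-3}).$$
If $u_i\ge1/2+w$, then some $|\chi_x(u_i)|\ge1/2$, so this sum is $1+O(n^{-3})$. If $u_i<1/2+w$, then the leftover mass at $1/2$ is already within $w$ of $u_i$.

In both cases $\lambda_i$ has total variation $O(1)$, and all but $O(n^{-2})$ of it lies within $3w$ of $u_i$. Hence $|\hat P_{ij}-P_{ij}|\le Cw$ on $\mathcal E_i\cap\mathcal E_j$, where $\mathcal E_i$ denotes the sure event if $i$ is an anchor.

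In all cases, $|\hat P_{ij}|\le CK^2\max e^{6pW^2}$, where the maximum is over the statistics $W$ of nodes $i$ and $j$. Their means are bounded. For large $\Lambda$, the sub-Gaussian bound therefore gives $\mathbb E\hat P_{ij}^4\le n^{C_2}$, with $C_2$ independent of $\Lambda$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E_i\cap\mathcal E_j$ contributes at most $1/n$ once $\Lambda$ is a large enough absolute constant. The total risk is $O(w^2+1/n)=O(\log n/n)$. ∎

### C.5 Part (iv)

Fix a node $i$, and condition on the source and on all other target positions. With probability at least $1/2$, at least $n/16$ of these positions lie in $[0,1/8]$.

For $u\in[0,1/16]$, compare the hypotheses $u_i=u$ and $u_i=u+n^{-1/2}$. Since $f_M$ is $2$-Lipschitz with values in $[1/4,7/8]$, the Kullback–Leibler divergence between the two laws of the graph is $O(1)$.

On $[0,1/8]^2$ we have $f_M(u,v)=\frac12+h(u)h(v)$, with $h\ge3/8$. So the two versions of row $i$ of $P$ have squared Euclidean distance at least $\frac1{16}(3/8)^2$. By Le Cam's two-point bound, the two risks for estimating this row sum to at least a positive constant. Integrating over $u$, summing over $i$ and dividing by $n^2$ gives $\mathbb E\,\mathrm{MSE}\ge c/n$. ∎

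## D Proof of Theorem 4.4

Condition on the source data. The coefficients of the estimator are then functions of $Z$ alone.

Repeat Steps 1–3 of Section C.3 with the perturbation in (4) omitted. Every core–anchor signal $X_{il}$ is now zero, so only the terms with $s=0$ remain. All clusters are single points, so no condition involving $w$ or $d$ is needed, and regularity is used only to ensure $n/3$ core nodes. Inequality (14) becomes
$$\mathcal S\le\frac2k\sum_{e,j\ge0}4^{-e}\Big(\frac{(2D)^{19}k^2}{n}\Big)^j .$$
For $D\le n^{1/60}$, the last ratio is $O(n^{19/60-1/3})=o(1)$. Hence $\mathcal S\le3/k$ for large $n$. Summing (9) over pairs of core nodes gives $\mathbb E\,\mathrm{MSE}\ge c\,n^{-2/3}$. ∎
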